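# True-MCSA Revisited: Short Proofs of Its Valid Guarantees, Two Counterexamples, and a Truthful Repair

Claude

*Autonomous unpublished manuscript*

*Abstract*—True-MCSA, the double multi-channel spectrum auction of Chen, Huang and Huang (arXiv:1208.0407), is claimed to be ex-post budget balanced, individually rational, and truthful for sellers and buyers. This claim cannot be proved at full strength, because its buyer part is false. Under member-minimized (MMIN) bidding a buyer can gain by overstating its demand, and under group-maximized (GMAX) bidding it can gain by understating its valuation. We give short, self-contained proofs of what remains: budget balance, individual rationality and seller truthfulness under both rules, and buyer truthfulness under MMIN when demands cannot be overstated. We then prove the complete claim, with no restriction on the buyers' reports, for a modified MMIN auction. The modification changes the winner determination and the sellers' payments, and allows one seller to sell only part of its supply.

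## I. INTRODUCTION

A double spectrum auction lets owners of idle channels lease them to wireless users, and users who do not interfere can share a channel. When each user may want several channels, its bid contains a quantity as well as a price. A truthful auction must remove the incentive to misreport either one.

True-MCSA [1] was designed for this setting. Its main result, Theorems 1–4 of [1], states that the auction is economic-robust: ex-post budget balanced, individually rational, and truthful on both sides. Truthfulness is argued through four lemmas and two four-case analyses, with further subcases for quantities. The argument is written for MMIN bidding and is said to carry over to GMAX bidding.

Our aim is a simpler proof. As the statement turns out to be false, we prove a restricted statement for the original auction and the full statement for a modified one. Our contributions are the following.

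(1) For the unchanged auction, we prove budget balance, individual rationality and seller truthfulness as claimed in [1]. We prove buyer truthfulness under MMIN against every bid that does not overstate the demand (Theorems 1–4). Each truthfulness proof exhibits a price that the bidder can only accept or decline, which removes the case analyses.

(2) We show that neither restriction on the buyer side can be dropped. One market with three buyers and four sellers refutes Theorem 3 of [1] under both bidding rules (Theorem 5).

(3) We keep the grouping, the MMIN rule and the buyers' prices, and purchase the channels by a Vickrey auction. The resulting design has all three properties against arbitrary buyer reports (Theorem 6). It gives up all-or-nothing sales and a common price for all sellers.

Section II fixes the model. Section III restates True-MCSA and proves its valid properties. Section IV contains the counterexamples and the repair. Section V discusses earlier work, and Section VI concludes.

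## II. PRELIMINARIES

This section recalls the model and the goals of [1]. All references to [1] are to the arXiv version.

### A. Problem Model

One auctioneer runs a sealed-bid auction of identical channels among $M$ sellers and $N$ buyers.

Seller $m$ bids $(s_m,c_m)$, offering $c_m\ge1$ channels at $s_m>0$ each. It may misreport its per-channel valuation $v_m^s$, but, as in [1], it reports $c_m$ truthfully. If it sells $c_m^w\le c_m$ channels for a total payment $P_m$, its utility is $P_m-v_m^sc_m^w$.

Buyer $n$ bids $(b_n,d_n)$, requesting up to $d_n\ge1$ channels at no more than $b_n>0$ each. Its true valuation and demand are $v_n^b$ and $d_n^t$, and it may misreport both. Channels beyond $d_n^t$ contribute non-positive utility. Thus, if it wins $x$ channels at price $p$ each, its utility satisfies

$$u_n^b\le (v_n^b-p)\min\{x,d_n^t\},\qquad\text{with equality if }x\le d_n^t. \tag{1}$$

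### B. Design Goals

An auction is *economic-robust* if it has the following three properties.

(1) Truthfulness. Whatever the others bid, no permitted misreport gives a bidder more utility than its true bid.

(2) Individual Rationality. Per channel traded, each seller receives at least its bid and each buyer pays at most its bid.

(3) Ex-post Budget Balance. The auctioneer's profit $\Phi$, which is the total charged minus the total paid, is non-negative.

## III. TRUE-MCSA: CONCEPT, DESIGN AND PROOFS

We explain the idea of the proofs, restate the auction, and then prove its properties.

### A. Concept

Fix all bids but one. A bidder who faces a price determined by the others does best to accept exactly when the price is favorable, and a true bid does this. We therefore identify that price directly.

**(1) The buyer's price.** Under MMIN, it is the lowest bid among the other members of the buyer's group. The only remaining question is whether a false demand can bring more useful channels.

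**(2) The seller's price.** Changing a seller's bid moves a whole block of channels in the sorted list, which shifts other sellers. However, the seller's result is decided by the channels *behind* it, and these stand where they would if the seller were first. So we find its price by moving it to the front.

### B. Design

Ties are broken at random in [1]. We draw priority orders on the buyers, the sellers and the labels $(g,l)$ below in advance, independently of the bids. Our results hold for every draw, and hence in expectation.

**An Example:** We follow a market with sellers $S_1(1,1)$, $S_2(2,1)$, $S_3(7,1)$, $S_4(9,1)$ and a single group of buyers $B_1(10,2)$, $B_2(9,4)$, $B_3(4,1)$.

**Step I: Buyer Group Formation**

The buyers are partitioned into conflict-free groups without regard to their bids. Groups with one member are dropped.

**Step II: VBG Splitting and Bidding**

In each group $g$, rank the buyers so that $b_{(1)}\ge b_{(2)}\ge\cdots$, and select a *critical buyer*:

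- MMIN selects the last buyer.
- GMAX selects the rank $i\ge2$ that maximizes $(i-1)b_{(i)}$, with ties resolved independently of the sellers' bids.

The critical buyer's bid is the *group price* $p_g$, and the buyers ranked ahead of it are the *survivors*. For $l\ge1$, the survivors who request at least $l$ channels, if there are any, form the *virtual buyer group* (VBG) $G_{g,l}$. This VBG bids $p_g|G_{g,l}|$ for one shared channel.

**Step III: Winner Determination**

Sort all VBGs by bid, $\pi_1\ge\dots\ge\pi_K$. Sort all channels by their sellers' bids, $\sigma_1\le\dots\le\sigma_L$, keeping each seller's channels in one block. Position $i$ is *profitable* if

$$i\le\min\{K,L\}\quad\text{and}\quad \pi_1+\dots+\pi_i\ge i\,\sigma_i. \tag{2}$$

Let $k'$ be the last profitable position, and call its owner the *critical seller*. Let $k<k'$ be the number of channels ahead of that seller's block. These $k$ channels go to the first $k$ VBGs. If no position is profitable, then $k=0$.

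**Step IV: Pricing**

Each buyer pays its group price for every channel it wins, so a winning VBG pays exactly its bid. Each sold channel earns $\sigma_{k'}$, the critical seller's bid.

**Example Illustration**: Under MMIN the group price is 4 and $\pi=(8,8,4,4)$. Test (2) compares the sums $8,16,20,24$ with $1,4,21,36$. Hence $k'=2$ and $k=1$. Buyers $B_1$ and $B_2$ share one channel and pay 4 each, and $S_1$ receives 2.

We have corrected two misprints in [1], in both cases following its Tab. 3. The buyer's utility is printed there with the opposite sign. The sellers' price is printed as $s_{j(k)}$, the last winner's bid, whereas the table uses the critical seller's bid, as does the later implementation [2].

### C. Proof of Auction Properties

**1) Proof of Ex-post Budget Balance:**

**Theorem 1**: Under MMIN or GMAX, True-MCSA is ex-post budget balanced.

**Proof**: If $k=0$, no money moves. Otherwise the average of the $k$ highest VBG bids is at least the average of the $k'$ highest, which is at least $\sigma_{k'}$ by (2). So $\Phi=\pi_1+\dots+\pi_k-k\sigma_{k'}\ge0$. □

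**2) Proof of Individual Rationality:**

**Theorem 2**: Under MMIN or GMAX, True-MCSA is individually rational.

**Proof**: Every winner is ranked ahead of the critical buyer or seller whose bid sets its price. □

**3) Proof of Truthfulness:**

**(1) Buyers**

Assume MMIN, and fix all bids except that of buyer $n$. A buyer alone in its group never trades, so suppose that $n$'s group has other members. Let $p$ be the bid of the last-ranked of them.

Buyer $n$ survives exactly when it ranks ahead of that member. In that case the group price is $p$, and neither the VBGs nor their bids depend on $b_n$. We may therefore write $x(d)$ for the number of channels that $n$ wins when it survives and requests $d$. Clearly $x(d)\le d$.

**Lemma 1**: Under MMIN, no bid $(b,d)$ is better for $n$ than its true bid, provided that

$$\min\{x(d),d_n^t\}\le x(d_n^t). \tag{3}$$

This remains true if Step III is replaced by any rule that depends only on the VBGs, their bids and the sellers' bids.

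**Proof**: By (1), the bid $(b,d)$ yields either 0 or at most $(v_n^b-p)\min\{x(d),d_n^t\}$. The true bid yields $\max\{v_n^b-p,0\}\cdot x(d_n^t)$, which by (3) is at least as large as both. □

**Theorem 3**: In True-MCSA with MMIN, no buyer $n$ gains from any bid $(b,d)$ with $d\le d_n^t$.

**Proof**: By Lemma 1, it suffices to show that $x(d)\le x(d_n^t)$. Lowering the request from $d_n^t$ to $d$ only lowers VBG bids or deletes VBGs. It thus makes no new position profitable, and the number of trades goes from $k$ to some $\tilde k\le k$.

Suppose that $x(d)>x(d_n^t)$. Then some VBG $V$ that still contains $n$ has turned from losing to winning. The bid of $V$ is unchanged, and so are the bids of the $k-x(d_n^t)$ former winners that did not contain $n$. These remain ahead of $V$, so they still win. Hence $\tilde k\ge k-x(d_n^t)+x(d)>k$, a contradiction. □

**(2) Sellers**

**Theorem 4**: Under MMIN or GMAX, True-MCSA is truthful for sellers.

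**Proof**: Fix all bids except that of seller $m$. Form a *reference list* with $m$'s block first, followed by the other blocks in sorted order. Apply (2) to the positions outside $m$'s block, and let $r$ be the owner of the last one that passes, if any does. None of this depends on $s_m$.

Whatever $m$ bids, the channels behind it in the actual list also form a final segment of the reference list, at the same positions. Seller $m$ wins exactly when one of these positions is profitable, that is, when $r$ exists and is behind $m$. In that case $r$ is the critical seller.

So if $r$ does not exist, $m$ always loses. Otherwise its utility is $c_m(s_r-v_m^s)$ when it ranks ahead of $r$, and 0 when it does not. Bidding $v_m^s$ obtains the larger of the two. □

## IV. COUNTEREXAMPLES AND A REPAIRED DESIGN

We first show that Theorem 3 needs both of its restrictions. We then modify the auction so that the restriction on demands disappears.

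### A. Counterexamples

**Theorem 5**: True-MCSA is not truthful for buyers. Under MMIN a buyer can gain by overstating only its demand. Under GMAX a buyer can gain by understating only its valuation.

**Proof**: Take the market of Section III-B, where $i\sigma_i=1,4,21,36$. Let $B_1$ have true valuation 10 and true demand 2. Tab. 1 lists four runs in which the other bids stay fixed.

**Tab. 1** Outcomes for Buyer $B_1$

| Rule | Bid of $B_1$ | Group price | VBG bids | Partial sums | $k'$ | $k$ | Utility |
|---|---|---|---|---|---|---|---|
| MMIN | (10, 2), true | 4 | 8, 8, 4, 4 | 8, 16, 20, 24 | 2 | 1 | 6 |
| MMIN | (10, 3) | 4 | 8, 8, 8, 4 | 8, 16, 24, 28 | 3 | 2 | **12** |
| GMAX | (10, 2), true | 9 | 9, 9 | 9, 18 | 2 | 1 | 1 |
| GMAX | (5, 2) | 4 | 8, 8, 4, 4 | 8, 16, 20, 24 | 2 | 1 | **6** |

In the third row GMAX selects $B_2$, since $1\cdot9>2\cdot4$. In the fourth it selects $B_3$, since $1\cdot5<2\cdot4$. In every row $B_1$ belongs to all $k$ winning VBGs and $k\le2$, so its utility is $k(10-p_g)$. Both misreports are strictly profitable. □

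Tied VBGs in these runs have the same members, and $B_1$ never receives an extra channel. The examples therefore do not depend on tie-breaking or on the utility of extra channels. Nor do they depend on what the sellers are paid.

The first two rows also refute Lemma 1 of [1], by which a partly served buyer wins the same number of channels after raising its request. Its proof notes that the later VBGs bid no more than the buyer's earlier ones. That is correct, but a VBG can affect the outcome without winning. Here the third-ranked VBG loses, yet it makes position 3 profitable and thereby lets the second-ranked VBG win.

### B. Repaired Design

The remedy is to make each trade independent of the VBGs behind it. The *repaired auction* keeps Step I, Step II with MMIN, and the buyers' prices. Ties between VBGs are broken by a fixed order of the groups, and within a group in favor of the smaller index $l$.

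**Step III′: Winner Determination**

For each $i\le\min\{K,L\}$, the $i$-th VBG receives the $i$-th channel if and only if $\pi_i\ge\sigma_i$. Since $\pi_i-\sigma_i$ is non-increasing, the trades form an initial segment. In particular, at most one seller sells only part of its supply.

**Step IV′: Pricing for Sellers**

Let

$$W=\sum_{i\le\min\{K,L\}}\max\{\pi_i-\sigma_i,0\},$$

and let $W_{-m}$ be the same quantity in the market without seller $m$. Seller $m$ receives the Vickrey payment

$$P_m=s_mc_m^w+W-W_{-m}. \tag{4}$$

**Example Illustration**: With true bids, $\pi=(8,8,4,4)$ and $\sigma=(1,2,7,9)$. Two channels are traded, and $B_1$ obtains both. Here $W=13$, $W_{-1}=7$ and $W_{-2}=8$. Each winning seller receives 7, and the buyers pay 16 in total.

### C. Proof of Auction Properties

**Theorem 6**: The repaired auction is ex-post budget balanced, individually rational, and truthful for sellers and buyers. Buyers may misreport valuation and demand together, in either direction.

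**Proof**: Define the *surplus* of a matching of VBGs to channels as the sum of its VBG bids minus the sum of its channel bids. A matching of size $h$ has surplus at most $\sum_{i\le h}(\pi_i-\sigma_i)\le W$. Thus $W$ is the maximum surplus, and Step III′ attains it.

*Budget balance and individual rationality.* Let $T_m$ be the set of positions at which $m$ sells. Removing a seller cannot raise the maximum surplus, and deleting the trades in $T_m$ leaves a matching without $m$. Hence $0\le W-W_{-m}\le\sum_{i\in T_m}(\pi_i-s_m)$, which by (4) means

$$s_mc_m^w\le P_m\le\sum_{i\in T_m}\pi_i .$$

The left inequality is individual rationality for sellers. The right one, summed over $m$, is budget balance. Winning buyers are survivors, so they pay at most their bids.

*Buyers.* Let $n$ be a survivor of group $g$ that requests $d$ channels. The VBGs $G_{g,1},G_{g,2},\dots$ occur in this order in the sorted list, so $n$ wins in the first $x(d)$ of them.

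The bid of $G_{g,l}$ is the same for all requests $d\ge l$. So is its position, which equals $l$ plus the number of VBGs of other groups that outrank it. Whether $G_{g,l}$ wins is therefore the same for all $d\ge l$. It follows that the first $\min\{x(d),d_n^t\}$ VBGs of the group also win under the request $d_n^t$. This is (3) for every $d$, and Lemma 1 applies.

*Sellers.* By (4), the utility of $m$ is

$$\bigl[W+(s_m-v_m^s)c_m^w\bigr]-W_{-m}.$$

The last term does not depend on $m$'s bid. The bracket is the surplus of the chosen matching when $m$'s channels are counted at $v_m^s$. Bidding $v_m^s$ makes the auction maximize exactly this quantity. □

Insisting on all-or-nothing sales would have a cost. Consider any economic-robust auction of the kind covered by Lemma 1 in which every seller sells all or nothing. Let there be a single survivor with group price 3, and let every seller bid $(2,2)$. A request for one channel must be refused, since it raises 3 and a seller's block costs at least 4. If some larger request won $x\ge1$ channels, a buyer with demand 1 and valuation above $3x$ would gain by making it, paying for the extra channels and discarding them. So the auction never trades in this market, although each channel would raise 3 and cost 2.

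## V. RELATED WORKS

McAfee [3] obtained a truthful double auction by giving up the least valuable trade. TRUST [4] brought this approach to reusable spectrum through bid-independent grouping. SMALL [5] sacrifices the lowest bidder of each group and also treats buyers with several radios. The closest work is True-MCSA itself [1], to which the model, the VBG construction and the auction of Section III-B are due. Our proofs of Theorems 1 and 2 are essentially those of [1]; the simplification concerns Theorems 3 and 4. PP-MCSA [2] implements True-MCSA privately and takes its truthfulness as given. We know of no other proof of these properties and no earlier counterexample, though we have not examined the later journal version of [1].

The general tools we use are standard. Proving truthfulness by exhibiting bid-independent prices is the taxation principle; see [6]. The failure of GMAX resembles the known failure of selling digital goods at the revenue-maximizing price computed from the bids [7]. Payment (4) and its truthfulness argument are those of Vickrey, Clarke and Groves [8]–[10], and such payments were studied for matching markets by Leonard [11]. MUDA [12] points out that multi-unit traders can manipulate quantities even when they cannot affect prices. One of its variants combines exogenous prices with a Vickrey auction on one side of the market. Our repair applies a similar combination to VBGs.

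## VI. CONCLUSIONS AND FUTURE WORKS

The economic-robustness claim of [1] fails for buyers under both bidding rules. Its other parts have short direct proofs, as does buyer truthfulness under MMIN when demands cannot be overstated. With MMIN, a trade-by-trade winner rule and Vickrey payments to sellers, the full claim holds.

The repaired auction maximizes surplus measured by VBG bids, which is not the same as social welfare, and we do not claim that it is always as efficient as True-MCSA. Comparing the two experimentally is left for future work, as is finding a truthful substitute for GMAX with similar efficiency.
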